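# A geometric-mean law for statistical linear estimation with dependent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the oracle inequalities of Ávila Pires and Szepesvári (2012) for noisy linear systems can be improved. Their remainder is proportional to the operator norm $\Delta$ of the noise, which can be much larger than the size $s$ of the noise along any fixed direction. For the Euclidean penalty, we show that their unsquared estimator, optimally tuned, has remainder of order $s^{1/3}\Delta^{2/3}$, that a smoothed version achieves $\sqrt{s\Delta}$, and that no estimator does better. For averages of $n$ samples with bounded martingale errors in unrestricted dimension, these rates are $n^{-1/6}$ and $n^{-1/4}$, whereas the earlier bound does not tend to zero. For independent samples, the smoothed estimator achieves $n^{-1/2}$ in every dimension. All upper bounds have leading constant one and allow singular and inconsistent systems.

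## 1. Introduction

Consider an unknown matrix $A\in\mathbb R^{m\times d}$, an unknown vector $b\in\mathbb R^m$, a known weight $M\succeq0$, and the loss
$$\mathcal L(\theta)=\|A\theta-b\|_M .$$
In a *statistical linear inverse problem*, one must make this loss small after seeing only a noisy pair $(\hat A,\hat b)$. Least-squares value estimation in reinforcement learning is a leading example.

Ávila Pires and Szepesvári (2012), henceforth APS, analyze this problem in two steps. They first bound the loss of penalized estimators deterministically, by the norms of $\hat A-A$ and $\hat b-b$. They then apply a concentration inequality to these norms. Dependence among the samples matters only in the second step.

We ask what this approach loses. The operator norm measures the noise in its worst direction, and in high dimension that direction is usually random. It is unclear whether an estimator must ever meet it.

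The answer depends on how the noise is generated. Dependent noise can first create a direction in which $\hat A$ is badly wrong, and then add a small error that steers the estimator toward it. The resulting loss is the geometric mean of the large and the small error. We show that no estimator avoids this loss, that a suitable estimator suffers nothing worse, and that the effect disappears for independent samples.

### 1.1. Goals

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We seek the smallest $r$ for which
$$\mathcal L(\hat\theta)\le\inf_\theta\{\mathcal L(\theta)+r(1+\|\theta\|)\}\tag{1}$$
holds with probability (w.p.) at least $9/10$ on every instance of a given class. We call this the *remainder* of $\hat\theta$ on the class. An *estimator* is any possibly randomized function of $(\hat A,\hat b)$.

For the two classes of Section 2, with $m=d+1$, we obtain the following orders, up to universal constants.

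| | Variance at most $\sigma^2$ | Martingale average | Martingale average, $d\ge2^n$ |
|---|---|---|---|
| Bound of APS | $\sigma d^{1/2}$ | $(n\wedge\log d)^{1/2}/\sqrt n$ | $1$ |
| Their unsquared estimator, best fixed $\lambda$ | $\sigma d^{1/3}$ | $(n\wedge\log d)^{1/3}/\sqrt n$ | $n^{-1/6}$ |
| Best estimator | $\sigma d^{1/4}$ | $(n\wedge\log d)^{1/4}/\sqrt n$ | $n^{-1/4}$ |

Each entry in the last two rows is both an upper and a lower bound. Section 3 states the results. Section 4 applies them to value estimation and discusses earlier work, and Section 5 concludes. The proofs are in the appendix.

## 2. Noise models

We collect the coefficients in one matrix:
$$B=M^{1/2}[A,\,-b],\qquad \hat B=M^{1/2}[\hat A,\,-\hat b],\qquad F=\hat B-B .$$
With $x=(\theta,1)$, the true and empirical losses are $\mathcal L(\theta)=\|Bx\|$ and $\hat{\mathcal L}(\theta)=\|\hat Bx\|$. An instance consists of $B$ and the law of $F$. We assume nothing about $B$.

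In the following two classes, $d\ge3$ and $m=d+1$. Each class has a scale $\sigma$ and an integer $h\ge1$.

**Bounded variance.** Here $\mathbb EF=0$, $\mathbb EF^\top F\preceq\sigma^2I$ and $\mathbb EFF^\top\preceq\sigma^2I$. We set $h=d-1$.

**Martingale averages.** Here $\hat B=\frac1n\sum_{i=1}^nB_i$ with $n\ge8$, where the $B_i-B$ are martingale differences and $\|B_i-B\|\le1$. We set $\sigma=n^{-1/2}$ and $h=\lfloor\log_2(d-1)\rfloor\wedge\lfloor n/8\rfloor$.

Fix a unit vector $x$. In the first class,
$$\mathbb E\|Fx\|^2\le\sigma^2,\qquad \mathbb E\|F\|^2\le(d+1)\sigma^2.\tag2$$
In the second class $\|F\|\le1$, and the vector and matrix Azuma inequalities (Pinelis, 1994, Theorem 3.5; Tropp, 2012, Theorem 7.1) give
$$\mathbb P(\|Fx\|\ge u)\le2e^{-nu^2/2},\qquad \mathbb P(\|F\|\ge u)\le(m+d+1)e^{-nu^2/8}.\tag3$$
The bounds on $\|Fx\|$ also hold for $\|F^\top y\|$ with a fixed unit vector $y$.

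Thus, in both classes, the noise is $O(\sigma)$ along a fixed direction and $O(\sigma\sqrt h)$ in operator norm. The latter order is attained (Lemma C.1), so Theorems 3.4 and 3.7 of APS give a remainder of order $\sigma\sqrt h$.

## 3. Results

Our first two upper bounds keep the deterministic and stochastic steps separate. They hold for any $m$ and $d$ under the following assumption.

**Assumption 3.1.** *For a given $\delta$, there are known numbers $0<s\le\Delta$ such that $\mathbb P(\|F\|>\Delta)\le\delta$ and, for all deterministic unit vectors $x,y$,*
$$\mathbb P(\|Fx\|>s)\le\delta,\qquad \mathbb P(\|F^\top y\|>s)\le\delta .$$

A bound on the operator norm always permits $s=\Delta$. By (2) and (3), at constant $\delta$ both classes permit $s=O(\sigma)$ and $\Delta=O(\sigma\sqrt h)$.

By a *test* we mean an inequality $\|Fx\|\le s\|x\|$ or $\|F^\top y\|\le s\|y\|$ for one specified vector.

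### 3.1. The unsquared penalized loss

The first estimator of APS is
$$\hat\theta_\lambda\in\arg\min_\theta\{\hat{\mathcal L}(\theta)+\lambda\|\theta\|\}.\tag4$$
Their second estimator, $\tilde\theta_{\lambda,c}$, minimizes $\hat{\mathcal L}^2(\theta)+\rho\|\theta\|$ for each $\rho\in\{2^k\cdot2c\lambda:k\in\mathbb N\}$. It returns the candidate with the smallest value of the objective in (4).

APS take $\lambda$ of order $\Delta$. A smaller value suffices.

**Lemma 3.2.** *Let $\lambda\ge2s^{1/3}\Delta^{2/3}$. There are five tests, whose vectors depend only on $B$ and $\lambda$, such that if they hold and $\|F\|\le\Delta$, then $\hat\theta_\lambda$ satisfies (1) with $r=2\lambda$.*

**Theorem 3.3.**

*(a) Under Assumption 3.1, with $\lambda=2s^{1/3}\Delta^{2/3}$, the estimator $\hat\theta_\lambda$ satisfies (1) with $r=4s^{1/3}\Delta^{2/3}$ w.p. at least $1-6\delta$.*

*(b) Fix either class of Section 2 and any $\lambda,c>0$. Let $\hat\theta$ be $\hat\theta_\lambda$ or $\tilde\theta_{\lambda,c}$. There is an instance with a solution $\theta^*$ of $A\theta=b$ such that $\|\theta^*\|\ge1$ and*
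$$\mathbb P\Big(\mathcal L(\hat\theta)\ge\tfrac1{18}\sigma h^{1/3}\|\theta^*\|\Big)\ge\tfrac12 .$$

### 3.2. The smoothed penalized loss

The example behind part (b) exploits the tendency of (4) to solve the noisy system exactly. We remove this tendency by defining
$$\check\theta_\lambda=\arg\min_\theta\Big\{\sqrt{\hat{\mathcal L}^2(\theta)+\lambda^2(1+\|\theta\|^2)}+\lambda\sqrt{1+\|\theta\|^2}\Big\}.\tag5$$
The objective is smooth, strictly convex and coercive. Its minimizer is a ridge solution whose data-dependent ridge coefficient is at least $2\lambda^2$ (Appendix D).

**Lemma 3.4.** *Let $\lambda\ge4\sqrt{s\Delta}$. There are three tests, whose vectors depend only on $B$ and $\lambda$, such that if they hold and $\|F\|\le\Delta$, then $\check\theta_\lambda$ satisfies (1) with $r=3\lambda$.*

**Theorem 3.5.** *Under Assumption 3.1, with $\lambda=4\sqrt{s\Delta}$, w.p. at least $1-4\delta$,*
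$$\mathcal L(\check\theta_\lambda)\le\inf_\theta\big\{\mathcal L(\theta)+12\sqrt{s\Delta}\,(1+\|\theta\|)\big\}.$$

Theorems 3.3(a) and 3.5 follow from the corresponding lemmas by a union bound.

### 3.3. A lower bound for every estimator

Our main lower bound shows that the geometric mean cannot be improved.

**Theorem 3.6.** *Fix either class of Section 2 and any estimator $\hat\theta$. There is an instance in which $\hat b=b$, the system $A\theta=b$ has a solution of norm one, and*
$$\mathbb P\Big(\mathcal L(\hat\theta)\ge\tfrac1{24}\sigma h^{1/4}\Big)\ge\tfrac14 .$$

Theorems 3.3, 3.5 and 3.6, with $\delta=1/60$, establish the table in Section 1.1. The hard systems are consistent, so allowing a leading constant above one would not help. In Theorem 3.6, knowing the norm of the solution would not help either.

In the martingale class, the information is lost by averaging. Our hard instances have $\|B\|\le1$. Given the individual $B_i$, the saddle-point method of Nemirovski et al. (2009) solves them at rate $n^{-1/2}$.

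Indeed, run projected online gradient steps for $\theta_i$ and $y_i$ in their unit balls, on the payoff $\langle y,B_ix\rangle$. With $x_i=(\theta_i,1)$ and $x^*=(\theta^*,1)$, the two regret bounds add up to
$$\Big\|\sum_iB_ix_i\Big\|\le\sum_i\langle y_i,B_ix^*\rangle+O(\sqrt n).$$
The sum on the right has mean zero, and $\mathbb E\|\sum_i(B_i-B)x_i\|\le\sqrt{2n}$. Hence the average iterate has expected loss $O(n^{-1/2})$. For $d\ge2^n$, no function of $(\hat A,\hat b)$ improves on $n^{-1/4}$.

### 3.4. Independent samples

Under independence, the operator norm drops out entirely.

**Theorem 3.7.** *Let $m,d$ be arbitrary and $F=\sum_{i=1}^nF_i$, where the $F_i$ are i.i.d., have mean zero, and satisfy*
$$\mathbb E\Big\|\sum_iF_iF_i^\top\Big\|\vee\mathbb E\Big\|\sum_iF_i^\top F_i\Big\|\le\sigma^2 .$$
*For $0<\delta<1$ and $\lambda=25\sigma/\delta$, the estimator $\check\theta_\lambda$ satisfies (1) with $r=3\lambda$ w.p. at least $1-\delta$.*

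For i.i.d. samples with $\|B_i-B\|\le1$, this gives remainder $O(n^{-1/2})$ in every dimension. That order is already necessary for estimating a scalar mean.

The result applies even when $\hat A$ does not concentrate. If the $B_i-B$ are diagonal with independent random signs and $d\ge2^n$, then $\|F\|=1$ with constant probability. So independent and martingale samples share the bounds (3), and both can have $\|F\|$ of constant order. Yet their optimal dimension-free rates are $n^{-1/2}$ and $n^{-1/4}$.

## 4. Value estimation in Markov reward processes

Let $(X_i,R_i,X_i')$ be i.i.d., possibly off-policy, transitions with $X_i\sim\mu$ and $|R_i|\le1$. Given features $\phi$ and a discount factor $\gamma$, put
$$A=\mathbb E\,\phi(X)(\phi(X)-\gamma\phi(X'))^\top,\qquad b=\mathbb E\,R\phi(X),\qquad C=\mathbb E\,\phi(X)\phi(X)^\top .$$
Suppose that $C\succ0$ is known. With $M=C^{-1}$, the loss $\mathcal L(\theta)$ is the projected Bellman error of $W_\theta=\langle\theta,\phi\rangle$.

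Write $\psi=C^{-1/2}\phi$. Assume that $\|\psi\|^2\le D_\phi$ everywhere and that $\gamma^2\mathbb E\,\psi(X')\psi(X')^\top\preceq I$. The second condition holds in particular for on-policy data. Apply (5) in the coordinates $C^{1/2}\theta$, whose norm is $\|W_\theta\|_{L^2(\mu)}$.

In these coordinates $B_i=\psi(X_i)g_i^\top$, where $g_i=(\psi(X_i)-\gamma\psi(X_i'),-R_i)$. We have $\|g_i\|^2\le5D_\phi$, $\mathbb Eg_ig_i^\top\preceq5I$, $\|B\|^2\le5$, and
$$B_iB_i^\top\preceq5D_\phi\,\psi(X_i)\psi(X_i)^\top,\qquad B_i^\top B_i\preceq D_\phi\, g_ig_i^\top .$$
Independent $k\times k$ matrices $0\preceq Y_i\preceq LI$ satisfy $\mathbb E\|\sum Y_i\|\le(e-1)\|\sum\mathbb EY_i\|+L\ln k$ (Tropp, 2015, Theorem 5.1.1). Combine this with $(B_i-B)(B_i-B)^\top\preceq2B_iB_i^\top+2BB^\top$ and its transposed version. This gives $\sigma^2=O(D_\phi/n)$ once $n\ge D_\phi\ln(d+1)$. By Theorem 3.7, w.p. at least $9/10$,
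$$\mathcal L(\check\theta_\lambda)\le\inf_\theta\Big\{\mathcal L(\theta)+O\big(\sqrt{D_\phi/n}\big)\big(1+\|W_\theta\|_{L^2(\mu)}\big)\Big\}.$$

An operator-norm argument loses a factor $\sqrt{\log d}$ here. Take tabular features, uniform $\mu$ and $X'=X$, so that $D_\phi=d$. With $n_j$ the visit counts, the matrix error is $(1-\gamma)\max_j|dn_j/n-1|$. For fixed $\gamma$, this has order $\sqrt{d\log d/n}$.

### 4.1. Related work

The closest results are Theorems 3.4 and 3.7 of APS, which allow any penalty norm. Objectives like (4) also arise in robust least squares (El Ghaoui and Lebret, 1997), where the perturbation is adversarial and its norm is the natural parameter.

Work on inverse problems with a noisy operator, such as Hoffmann and Reiss (2008) and Spokoiny (2025), mainly concerns recovering the parameter under regularity conditions. Darolles et al. (2011) treat the error at the true solution separately from the operator-norm error, an idea that also underlies Assumption 3.1. For policy evaluation, Mou et al. (2020) and Perdomo et al. (2022) give bounds that depend on the conditioning of the system. We know of no earlier result giving the exponents $1/3$ or $1/4$ for (1), or separating independent from martingale averages in this problem.

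Several of our tools have precedents:

- Error bounds through dual certificates, and the exact fitting caused by unsquared losses, appear in Burger and Osher (2004).
- Shalev-Shwartz et al. (2010) showed that regularization can succeed through stability when uniform convergence fails. Zhang et al. (2021) apply stability to saddle-point problems.
- Lemma D.1 is a vector-valued, on-average version of the second-moment argument of Feldman and Vondrák (2018).
- Dimension-free rates with sequential access to the samples and a known radius are classical (Nemirovski et al., 2009). Theorem 3.7 needs neither.

## 5. Conclusion and future work

The two-step analysis of APS becomes minimax optimal for both of our noise classes after two changes: smooth the loss, and record the noise along three fixed vectors as well as its norm. Improving on the resulting geometric mean requires more information, such as independence or access to the individual samples. Three questions remain.

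**Other penalties.** Our upper bounds use the curvature of the Euclidean ball. We have not determined the exponents for other norms.

**Confidence.** Theorem 3.5 inherits the tails of the noise, but Theorem 3.7 pays a factor $1/\delta$. We do not know whether $\sqrt{\log(1/\delta)}$ suffices there for bounded samples.

**Adaptive data collection.** Our hard instances are general linear systems. Whether adaptively sampled reward processes can produce the same effect is open.

## Appendix

Write $\mathbf e=(0,\dots,0,1)\in\mathbb R^{d+1}$.

### A. Proof of Lemma 3.2

Let $\theta_0$ minimize $\mathcal L(\theta)+\lambda\|\theta\|$, let $\theta_1$ minimize $\mathcal L(\theta)+2\lambda\|\theta\|$, and put $x_i=(\theta_i,1)$. By optimality, there are subgradients $y_0$ and $f_0$ of the norm, at $Bx_0$ and $\theta_0$ respectively, such that
$$\langle y_0,B(u,0)\rangle+\lambda\langle f_0,u\rangle=0\quad\text{for all }u\in\mathbb R^d.$$
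Define $\hat x,\hat y,\hat f$ in the same way from $\hat B$ and $\hat\theta=\hat\theta_\lambda$. We test $F$ on $x_0$, $x_1$, $(f_0,0)$ and $\mathbf e$, and we test $F^\top$ on $y_0$.

Take $u=\hat\theta-\theta_0$ in both optimality conditions and subtract:
$$\lambda\langle\hat f-f_0,\hat\theta-\theta_0\rangle=-\langle\hat y-y_0,\hat B\hat x-Bx_0\rangle-\langle y_0,F\hat x\rangle+\langle\hat y,Fx_0\rangle .$$
The first term on the right is nonpositive, by monotonicity of subgradients. By the tests, the right side is therefore at most $s(2+\|\hat\theta\|+\|\theta_0\|)$.

Since $\hat\theta=\|\hat\theta\|\hat f$ and $\theta_0=\|\theta_0\|f_0$, the left side equals $\lambda(\|\hat\theta\|+\|\theta_0\|)(1-\langle\hat f,f_0\rangle)$. Also $1-\langle\hat f,f_0\rangle\ge\frac12\|\hat f-f_0\|^2$. Hence
$$\|\hat\theta\|^2\|\hat f-f_0\|^2\le\frac{2s}\lambda\big(\|\hat\theta\|^2+2\|\hat\theta\|\big)\le\frac{2s}{\lambda}(1+\|\hat\theta\|)^2,$$
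which is trivially true when $\hat\theta=0$.

Now write $\hat x=\mathbf e+\|\hat\theta\|(f_0,0)+\|\hat\theta\|(\hat f-f_0,0)$. This gives
$$\|F\hat x\|\le\big(s+\Delta\sqrt{2s/\lambda}\big)(1+\|\hat\theta\|)\le\lambda(1+\|\hat\theta\|).$$
Using the definition of $\hat\theta$ and the test on $x_1$,
$$\mathcal L(\hat\theta)\le\hat{\mathcal L}(\hat\theta)+\lambda(1+\|\hat\theta\|)\le\hat{\mathcal L}(\theta_1)+\lambda(1+\|\theta_1\|)\le\mathcal L(\theta_1)+2\lambda(1+\|\theta_1\|).\qquad\square$$

### B. Proof of Lemma 3.4

For any matrix $B$, put $Sx=(Bx,\lambda x)$. Let $x$ minimize $\|Sx\|+\lambda\|x\|$ subject to $\langle\mathbf e,x\rangle=1$. Define
$$R=\|x\|,\quad N=\|Sx\|,\quad\Phi=N+\lambda R,\quad v=\frac xR,\quad y=\frac{Bx}N,\quad\kappa=\frac{\lambda R}N\in(0,1].$$
Then $w=Sx/N=(y,\kappa v)$ is a unit vector. Primes and hats denote the same quantities for $B'$ and $\hat B$. In particular, $\hat x=(\check\theta_\lambda,1)$.

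**Lemma B.1.** *Let $B'=B+D$ and $\eta=(\|Dv\|\vee\|D^\top y\|)/\lambda$. Then $p=\|w'-w\|$ and $q=\|v'-v\|$ satisfy*
$$p^2\le11\eta^2,\qquad\kappa'q^2\le22\eta^2,\qquad pq\le\eta .$$

*Proof.* Optimality of $x$ gives $\langle w,S(x'-x)\rangle+\lambda\langle v,x'-x\rangle=0$. Substitute $Sx'=N'w'-(Dx',0)$, $\langle w,w'\rangle=1-p^2/2$ and $\langle v,v'\rangle=1-q^2/2$. This gives the first identity below, and symmetry gives the second:
$$\begin{aligned}\Phi'-\Phi&=\tfrac12N'p^2+\tfrac12\lambda R'q^2+\langle y,Dx'\rangle,\\ \Phi-\Phi'&=\tfrac12Np^2+\tfrac12\lambda Rq^2-\langle y',Dx\rangle.\end{aligned}\tag6$$

Put $k=\lambda R/\Phi=\kappa/(1+\kappa)\le\frac12$, $\bar k=k+k'\le1$ and $Y^2=p^2+\bar kq^2$. Divide the identities by $\Phi'$ and $\Phi$ respectively, and add them. The left side becomes $2-\Phi/\Phi'-\Phi'/\Phi\le0$. The coefficient of $p^2/2$ is $2-\bar k\ge1$. Hence
$$\tfrac12\lambda Y^2\le k\langle y',Dv\rangle-k'\langle y,Dv'\rangle.\tag7$$

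The right side of (7) is at most $\bar k\lambda\eta$. Thus $pq\le Y^2/(2\sqrt{\bar k})\le\eta$.

The right side of (7) also equals
$$k\langle y'-y,Dv\rangle-k'\langle y,D(v'-v)\rangle+(k-k')\langle y,Dv\rangle .$$
Since $|k-k'|\le|\kappa-\kappa'|\le p$ and $k'\le\sqrt{\bar k/2}$, this is at most
$$\lambda\eta\Big(\tfrac32p+\sqrt{\bar k/2}\,q\Big)\le\tfrac{\sqrt{11}}2\lambda\eta Y.$$
So $Y^2\le11\eta^2$. The first two claims follow, using $\kappa'\le2\bar k$. $\square$

Next we give a sufficient condition for the oracle inequality. From $\sqrt{\hat N^2+u}\le\hat N+u/(2\hat N)$,
$$\mathcal L(\check\theta_\lambda)\le\|\hat N\hat w-(F\hat x,0)\|\le\hat N+\hat R\,\Gamma,\qquad\text{where }\ \Gamma=|\langle\hat y,F\hat v\rangle|+\frac{\hat\kappa\|F\hat v\|^2}{2\lambda}.$$
Let $\theta_1$ minimize $\mathcal L(\theta)+3\lambda\|\theta\|$, and put $x_1=(\theta_1,1)$. Suppose that
$$\Gamma\le\lambda\quad\text{and}\quad\|Fx_1\|\le\lambda\|x_1\|.\tag8$$
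Then
$$\mathcal L(\check\theta_\lambda)\le\hat\Phi\le\|\hat Bx_1\|+2\lambda\|x_1\|\le\mathcal L(\theta_1)+3\lambda(1+\|\theta_1\|),$$
which is (1) with $r=3\lambda$.

To prove Lemma 3.4, test $F$ on $x_1$ and $v$, and test $F^\top$ on $y$, where $v,y$ belong to the true $B$. Apply Lemma B.1 with $D=F$, so that $\eta\le s/\lambda$. The decomposition
$$\langle\hat y,F\hat v\rangle=\langle y,F\hat v\rangle+\langle\hat y-y,Fv\rangle+\langle\hat y-y,F(\hat v-v)\rangle$$
gives $|\langle\hat y,F\hat v\rangle|\le3s+\Delta pq\le3s+\Delta\eta$. Also $\|F\hat v\|\le s+\Delta q$, so $\frac12\hat\kappa\|F\hat v\|^2\le s^2+22\Delta^2\eta^2$.

Finally, $s\le\lambda/4$ and $\Delta\eta\le\lambda/16$. Therefore
$$\Gamma/\lambda\le\tfrac34+\tfrac1{16}+\tfrac1{16}+\tfrac{22}{256}<1,$$
and (8) holds. $\square$

### C. Proofs of the lower bounds

Take $M=I$ and $\hat b=b$. Set $\tau=\sigma/6$ and $K=\tau\sqrt h$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

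**Lemma C.1.** *For each class of Section 2, there are a random diagonal $d\times d$ matrix $Z$, a random index $J\in\{2,\dots,d\}$ and a random scalar $\chi$, all taking finitely many values, with the following properties.*

*(i) $Z_{11}=0$ and $Z\succeq-KI$.*

*(ii) The event $\mathcal G=\{Z_{JJ}=-K,\ |\chi|=\tau\}$ has probability at least $1/2$.*

*(iii) For every fixed orthogonal $U$, each of*
$$E_U=\begin{bmatrix}UZU^\top\\ \chi(Ue_J)^\top\end{bmatrix},\qquad E'=\begin{bmatrix}Z+\chi e_Je_1^\top\\0\end{bmatrix}$$
*is an admissible choice of $\hat A-A$ in the class.*

*Proof. Bounded variance.* Let $J$ be uniform, and let $\epsilon,\epsilon'$ be uniform signs, all three independent. Put $Z=\epsilon Ke_Je_J^\top$ and $\chi=\epsilon'\tau$. Both noise matrices have mean zero. In their second moments, the terms containing $\epsilon\epsilon'$ vanish. What remains has norm at most $\max\{(K^2+\tau^2)/h,\tau^2\}\le2\tau^2\le\sigma^2$. The event $\mathcal G$ is $\{\epsilon=-1\}$.

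*Martingale averages.* Put $k_1=\lfloor\sqrt{n/(8h)}\rfloor\ge1$ and $k_2=\lfloor\sqrt{n/8}\rfloor$. Start from $Z=0$ and $\chi=0$, with active set $\{2,\dots,2^h+1\}$. Each time step uses a fresh uniform sign $\epsilon$.

First play $h$ rounds. In each round, split the active set into equal halves. At each step, add $\epsilon K/(hk_1)$ to the diagonal entries of the first half and subtract it from those of the second. The round ends when its signs sum to $\pm k_1$. One half has then moved down by $K/h$, and only that half stays active. After $h$ rounds a single index $J$ remains, and $Z_{JJ}=-K$.

Then add $\epsilon\tau/k_2$ to $\chi$ at each step, until $|\chi|=\tau$. All later increments are zero. Stop the whole process at time $n$. If $J$ is undetermined at that time, then $\chi=0$ and we set $J=2$.

Because $J$ is determined before $\chi$ moves, both noise matrices evolve as martingales. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, each increment has norm at most $\sqrt{32}/(6n)\le1/n$. We take $B_i-B$ to be $n$ times the $i$th increment, with a zero last column.

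A simple random walk reaches $\pm k$ in expected time $k^2$. The untruncated process thus has expected duration $hk_1^2+k_2^2\le n/4$, and Markov's inequality gives $\mathbb P(\mathcal G)\ge3/4$. Property (i) holds by construction. $\square$

**Proof of Theorem 3.6.** Let $a=\sqrt{K\tau}=\tau h^{1/4}\ge\tau$. For orthogonal $U$, put $u=Ue_1$ and
$$A_U=\begin{bmatrix}K(I-uu^\top)\\au^\top\end{bmatrix},\qquad b=\begin{bmatrix}0\\a\end{bmatrix},\qquad\hat A=A_U+E_U .$$
The unit vector $u$ solves the system, and the loss satisfies
$$\mathcal L_U^2(\theta)=K^2\operatorname{dist}^2(\theta,\mathbb Ru)+a^2(\langle u,\theta\rangle-1)^2 .$$
The observed matrix has top block $U\Lambda U^\top$ and last row $(Ug)^\top$, where
$$\Lambda=K(I-e_1e_1^\top)+Z,\qquad g=ae_1+\chi e_J .$$

Draw $U$ from Haar measure, independently of everything else. Condition on the estimator's random seed and on an outcome $(Z,J,\chi)$ in $\mathcal G$. Then $\Lambda$ vanishes on the plane spanned by $e_1$ and $e_J$.

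Let $Q$ reflect this plane across the line $\mathbb Rg$ and fix the plane's orthogonal complement. Then $Q\Lambda Q^\top=\Lambda$ and $Qg=g$. Consequently $U$ and $UQ$ produce the same observation, and hence the same estimate.

Put $u'=UQe_1$. The sine of the angle between $u$ and $u'$ is $2a\tau/(a^2+\tau^2)\ge\tau/a$. Suppose some $\theta$ had both $\mathcal L_U(\theta)<a/4$ and $\mathcal L_{UQ}(\theta)<a/4$. Then $\langle u,\theta\rangle>3/4$, and
$$\frac{3\tau}{4a}<\operatorname{dist}\big(\langle u,\theta\rangle u,\mathbb Ru'\big)\le\operatorname{dist}(\theta,\mathbb Ru)+\operatorname{dist}(\theta,\mathbb Ru')<\frac a{2K}=\frac\tau{2a}.$$
This is a contradiction. So the estimate has loss at least $a/4$ for at least one of $U$ and $UQ$.

Both matrices are Haar distributed, so $\mathcal L_U(\hat\theta)\ge a/4$ with conditional probability at least $1/2$. The unconditional probability is at least $1/4$, and hence the same holds for some fixed $U$. Finally, $a/4=\sigma h^{1/4}/24$. $\square$

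**Proof of Theorem 3.3(b).** Now let $a=\tau h^{1/3}\ge\tau$. We must show that the loss is at least $a\|\theta^*\|/3$.

*Case $\lambda>a/3$.* Take the noiseless system whose only nonzero equation is $(a/3)\langle e_1,\theta\rangle=a/3$, with $\theta^*=e_1$. Zero is the unique minimizer in (4). It is also the squared-loss candidate for all large $\rho$. Both estimators therefore return zero and have loss $a/3$.

*Case $\lambda\le a/3$.* Put $\omega=\sqrt{a\tau}$. For $t\ge1$, take
$$A=\begin{bmatrix}\operatorname{diag}(a,K+\omega,\dots,K+\omega)\\0\end{bmatrix},\qquad\theta^*=te_1,\qquad b=A\theta^*,\qquad\hat A=A+E'.$$
On $\mathcal G$, the matrix $\hat A$ has full column rank. The noisy system is solved by $t\theta^\circ$, where $\theta^\circ=e_1-(\chi/\omega)e_J$. The true loss of this solution is
$$\mathcal L(t\theta^\circ)\ge tK\tau/\omega=ta .$$

We have $\theta^\circ=\hat A^\top y$, where the only nonzero entries of $y$ are $y_1=(1+\tau/a)/a$ and $y_J=-\chi/\omega^2$. Thus $\|y\|\le\sqrt5/a$. Since $\|\theta^\circ\|\ge1$, every $\theta$ satisfies
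$$\|\theta\|\ge\frac{\langle\theta^\circ,\theta\rangle}{\|\theta^\circ\|}\ge t\|\theta^\circ\|-\frac{\sqrt5}a\hat{\mathcal L}(\theta).$$
As $1-\sqrt5/3>1/4$, it follows that
$$\hat{\mathcal L}(\theta)+\lambda\|\theta\|\ge\lambda t\|\theta^\circ\|+\tfrac14\hat{\mathcal L}(\theta).\tag9$$
Hence $\hat\theta_\lambda=t\theta^\circ$, which proves the claim for the first estimator.

For the second estimator, fix any $\rho$ in its grid. Comparison with $t\theta^\circ$ shows that the corresponding candidate has norm at most $t\|\theta^\circ\|$ and empirical loss at most $\sqrt{\rho t\|\theta^\circ\|}$. The selection rule and (9) then give $\hat{\mathcal L}(\tilde\theta_{\lambda,c})\le4\sqrt{\rho t\|\theta^\circ\|}$.

The matrix $\hat A$ does not depend on $t$, so $\|\tilde\theta_{\lambda,c}-t\theta^\circ\|=O(\sqrt t)$, uniformly over the finitely many outcomes in $\mathcal G$. For large $t$, the loss is at least $ta-O(\sqrt t)\ge ta/3$. $\square$

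### D. Proof of Theorem 3.7

Let $\mathbb E_i$ integrate out $F_i$, and put $Q_i=\mathrm{Id}-\mathbb E_i$. For a bounded random vector $\xi=\xi(F_1,\dots,F_n)$, define
$$\mathcal V(\xi)=\sum_i\mathbb E\|Q_i\xi\|^2 .$$
If each $\xi^{(i)}$ is a function of the variables other than $F_i$, then $\mathcal V(\xi)\le\sum_i\mathbb E\|\xi-\xi^{(i)}\|^2$. Moreover, Jensen's inequality gives $\mathbb EF_i^\top F_i\preceq(\sigma^2/n)I$. So for any $g$ independent of $F_i$,
$$\mathbb E\|F_ig\|^2\le(\sigma^2/n)\,\mathbb E\|g\|^2,\tag{10}$$
and likewise for $F_i^\top$.

**Lemma D.1.** *We have $\mathbb E\|F\xi\|\le\sigma\big(\sqrt{\mathbb E\|\xi\|^2}+2\sqrt{\mathcal V(\xi)}\big)$, and likewise for $F^\top$.*

*Proof.* Write $F\xi=\sum_iF_iQ_i\xi+\sum_iF_i\mathbb E_i\xi$. The first sum has norm at most $\|\sum_iF_iF_i^\top\|^{1/2}(\sum_i\|Q_i\xi\|^2)^{1/2}$. Its expected norm is therefore at most $\sigma\sqrt{\mathcal V(\xi)}$.

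For the second sum, let $i\ne j$. Then
$$\mathbb E\langle F_i\mathbb E_i\xi,F_j\mathbb E_j\xi\rangle=\mathbb E\langle F_i\mathbb E_iQ_j\xi,F_j\mathbb E_jQ_i\xi\rangle\le\frac{\sigma^2}{2n}\big(\mathbb E\|Q_j\xi\|^2+\mathbb E\|Q_i\xi\|^2\big).$$
The equality holds because each omitted term is linear in one of $F_i,F_j$, with all other factors independent of it. The inequality uses (10). The terms with $i=j$ total at most $\sigma^2\mathbb E\|\xi\|^2$. So the second sum has mean squared norm at most $\sigma^2(\mathbb E\|\xi\|^2+\mathcal V(\xi))$. $\square$

We now verify (8), using $\sigma/\lambda\le1/25$.

**Step 1: the first term of $\Gamma$.** Apply Lemma B.1 with base matrix $\hat B-F_i$ and $D=F_i$. The base vectors are independent of $F_i$, so (10) gives $\mathcal V(\hat y)\le22\sigma^2/\lambda^2$. By Lemma D.1,
$$\mathbb E\|F^\top\hat y\|\le2\sigma .$$

**Step 2: stability of ridge solutions.** For a matrix $B$ and $\nu>0$, put $G_\nu=(B^\top B+\nu^2I)^{-1}$ and $T_\nu=\nu^2G_\nu$. The minimizer of $\|(Bx,\nu x)\|$ subject to $\langle\mathbf e,x\rangle=1$ is $x=G_\nu\mathbf e/\langle\mathbf e,G_\nu\mathbf e\rangle$. Normalize $(Bx,\nu x)$ to a unit vector $(y_\nu,\xi_\nu)$. Then
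$$\xi_\nu=\nu G_\nu\mathbf e\big/\sqrt{\langle\mathbf e,G_\nu\mathbf e\rangle}.$$

Let $B'=B+D$, and let $p$ be the distance between the two unit vectors. The derivation of (6) and (7), without the term $\lambda\|x\|$, gives
$$\nu p^2\le\langle y_\nu'-y_\nu,D\xi_\nu\rangle-\langle y_\nu,D(\xi_\nu'-\xi_\nu)\rangle .$$
Hence $\|\xi_\nu'-\xi_\nu\|\le p\le(\|D\xi_\nu\|+\|D^\top y_\nu\|)/\nu$.

Next, $T_\nu'-T_\nu=-G_\nu'(B'^\top D+D^\top B)T_\nu$. Therefore
$$\|(T_\nu'-T_\nu)g\|\le\frac{\|DT_\nu g\|}{2\nu}+\frac{\|D^\top BT_\nu g\|}{\nu^2},\qquad\text{where }\|T_\nu\|\le1,\ \ \|BT_\nu\|\le\frac\nu2 .$$

Take base matrix $\hat B-F_i$ and $D=F_i$. Dropping the subscript $\nu$, expand
$$T'^{\,l}\xi'-T^l\xi=T'^{\,l}(\xi'-\xi)+\sum_{k=0}^{l-1}T'^{\,l-1-k}(T'-T)T^k\xi .$$
In the preceding bounds, $D$ and $D^\top$ act only on vectors independent of $F_i$. By (10), this difference has root mean square at most $(l+2)\sigma/(\nu\sqrt n)$.

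From now on, evaluate $G_\nu,T_\nu,\xi_\nu$ at $\hat B$. We have shown that, for deterministic $\nu$ and $l\ge0$,
$$\sqrt{\mathcal V(T_\nu^l\xi_\nu)}\le(l+2)\sigma/\nu.\tag{11}$$
The same bound holds after projecting $T_\nu^l\xi_\nu$ onto a fixed ball, since the projection is 1-Lipschitz.

**Step 3: the second term of $\Gamma$.** The optimality condition for (5) says that $(\hat B^\top\hat B+\hat\nu^2I)\hat x$ is a multiple of $\mathbf e$, where
$$\hat\nu^2=\lambda^2(1+1/\hat\kappa)\ge2\lambda^2 .$$
So $\hat x$ is the ridge solution at $\hat\nu$. Since $\|(\hat B\hat x,\hat\nu\hat x)\|^2=\hat N^2(1+\hat\kappa)$, we obtain
$$\xi_{\hat\nu}=\sqrt{\hat\kappa}\,\hat v,\qquad\hat\kappa\le2\lambda^2/\hat\nu^2 .$$

To handle the randomness of $\hat\nu$, put $\nu_j=2^{j/2}\lambda$ for $j\ge1$. Let $\zeta_{j,l}$ be the projection of $T_{\nu_j}^l\xi_{\nu_j}$ onto the centered ball of radius $4\cdot2^{-j/2}$, and define
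$$W=\sum_{j\ge1}\sum_{l\ge0}2^{-l}\|F\zeta_{j,l}\| .$$
By Lemma D.1 and (11),
$$\mathbb EW\le\sigma\sum_{j\ge1}2^{-j/2}\sum_{l\ge0}2^{-l}\Big(4+\frac{2(l+2)}{25}\Big)\le21\sigma .$$

Choose $j$ with $\hat\nu^2\le\nu_j^2<2\hat\nu^2$, and put $t=1-\hat\nu^2/\nu_j^2\in[0,\frac12)$. Then $G_{\hat\nu}=(I-tT_{\nu_j})^{-1}G_{\nu_j}$ and $G_{\nu_j}\preceq G_{\hat\nu}\preceq2G_{\nu_j}$. Thus, for some $\beta\in[\frac12,1]$,
$$\xi_{\hat\nu}=\beta(I-tT_{\nu_j})^{-1}\xi_{\nu_j}=\beta\sum_{l\ge0}t^lT_{\nu_j}^l\xi_{\nu_j}.$$
In particular, $\|\xi_{\nu_j}\|\le2\|\xi_{\hat\nu}\|=2\sqrt{\hat\kappa}\le4\cdot2^{-j/2}$. The projections therefore have no effect for this $j$, and
$$\sqrt{\hat\kappa}\,\|F\hat v\|=\|F\xi_{\hat\nu}\|\le W .$$

**Step 4: conclusion.** We have shown that $\Gamma\le\|F^\top\hat y\|+W^2/(2\lambda)$. The random variable
$$\|F^\top\hat y\|+W+\|Fx_1\|/\|x_1\|$$
has expectation at most $24\sigma$. By Markov's inequality, it is at most $\lambda=25\sigma/\delta$ w.p. at least $1-\delta$. On that event (8) holds. $\square$

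## References

- Ávila Pires, B. and Szepesvári, Cs. (2012). Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*; arXiv:1206.6444.
- Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems*.
- Darolles, S., Fan, Y., Florens, J.-P. and Renault, E. (2011). Nonparametric instrumental regression. *Econometrica*.
- El Ghaoui, L. and Lebret, H. (1997). Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.*
- Feldman, V. and Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *NeurIPS*.
- Hoffmann, M. and Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.*
- Mou, W., Pananjady, A. and Wainwright, M. J. (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
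- Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- Perdomo, J. C., Krishnamurthy, A., Bartlett, P. and Kakade, S. (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR*.
- Spokoiny, V. (2025). Estimation and inference in error-in-operator model. arXiv:2504.11834.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Zhang, J., Hong, M., Wang, M. and Zhang, S. (2021). Generalization bounds for stochastic saddle point problems. *AISTATS*.
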